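# Sharp Lipschitz Budgets and Optimal Time Grids for Flow Distillation of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a Lipschitz-constrained student can reproduce the probability flow map of an isotropic Gaussian mixture. For any fixed means and weights, the optimal $L^p$ error $\mathcal E_p$ under a Lipschitz budget $\Lambda\to\infty$ satisfies
$$\Lambda\,\mathcal E_p^p=\frac2{p+1}\sum_eP_e\big(a_e-\sigma\sqrt{2\log\Lambda}\big)_+^{p+1}+o(1),$$
uniformly in the component width $\sigma$. The sum runs over the Gabriel graph of the means, $2a_e$ is the length of an edge, and $P_e$ is the Gaussian area of a wall in noise space. The formula rests on a structure theorem: the basins of the flow have finite Gaussian perimeter, and two basins share a wall exactly when their means are Gabriel neighbors. For means in general position, we also find the minimal number of segments in multistep distillation, including the leading constant. It is attained by a grid that balances a stability profile read from the alpha complex of the means.

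**Keywords and phrases:** Trajectory Distillation; Probability Flow ODE; Approximation Lower Bound; Gabriel Graph; Time Discretization.

## 1 Introduction

This paper determines the approximation cost of trajectory distillation for Gaussian mixtures when students are limited by their Lipschitz constants. The probability flow ODE of a diffusion model defines a deterministic map from noise to data [2]. Trajectory distillation trains one student, or a short chain of students, to reproduce this map [3, 4]. If the data have narrow modes, the map must pull nearby seeds far apart, and a student of limited sensitivity cannot follow it everywhere.

Gao, Li, Shi and Zhou [1] study this effect for mixtures with component width $\sigma$ and means of diameter $D$. They derive a Grönwall certificate with leading exponent $D^2/(8\sigma^2)$, compare it with the Lipschitz budget of a student, and propose a time grid that equalizes it. They stress that the comparison gives no approximation lower bound, and that their grid is optimal only for the certificate. Two questions remain. What error does a Lipschitz budget actually force? Which grid is optimal for the flow itself?

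Let $\Phi_\sigma$ be the noise-to-data map, let $Z\sim\mathcal N(0,I_d)$, and define
$$\mathcal E_p(\sigma,\Lambda)=\inf_{\operatorname{Lip}\Psi\le\Lambda}\big(\mathbb E|\Psi(Z)-\Phi_\sigma(Z)|^p\big)^{1/p}.$$
We answer both questions with asymptotically matching upper and lower bounds. In both answers the diameter is replaced by the local geometry of the means.

**Contributions.**

- We identify the walls of the partition of noise space induced by the flow, for every finite set of means and all weights (Theorem 1). Their adjacency graph is the Gabriel graph. The mean amplification $\mathbb E\|\nabla\Phi_\sigma\|$ has a finite limit as $\sigma\to0$.
- We compute the leading term of $\mathcal E_p$ uniformly in $\sigma$ (Theorem 2). An error of order $\Lambda^{-1/p}$ is unavoidable until $\log\Lambda$ reaches $\Delta^2/(8\sigma^2)$, where $\Delta$ is the length of the longest Gabriel edge. This gives an $L^p$ lower bound for the network class of [1].
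- We find the asymptotically minimal number of segments and a grid attaining it (Theorem 3). At a fixed accuracy this number stays bounded as $\sigma\to0$, whereas the certificate-balanced grid needs $\Omega(\sigma^{-2})$ segments.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the flow. Sections 4 and 5 treat one-step distillation and segmentation. Section 6 gives examples. The appendices contain the proofs of the theorems.

## 2 Related Work

**Stability and flow-map approximation.** Lipschitz bounds for the heat flow transport map go back to Kim and Milman [5]. Mikulincer and Shenfeld [6] obtained diameter-based bounds for Gaussian mixtures. Network approximation upper bounds for flow maps appear in [1, 7], and Lipschitz-guided schedules in [1, 8]. These are upper bounds or design rules, and they do not determine the optimal error under a budget.

**Lower bounds for Lipschitz generators.** Gaussian isoperimetry limits how well a Lipschitz generator can fit separated modes [9, 10]. The idea that its error lives near the walls of a partition of noise space comes from that literature. There the generator chooses the partition. In trajectory distillation the flow imposes it, so its walls must be found and shown to have finite area.

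**Geometry of the probability flow.** Pierret, Hertrich, Hurault and Delon [11] prove that the basins are open and simply connected. They also give a four-point example whose adjacency differs from that of optimal transport. Bozorgnia [12] compares basins with power diagrams. Late-time capture and its relation to the distance function are studied in [13, 14, 15]. Convergence to the segment between two dominant modes is proved in [16], and interpolation between nearby modes was observed in [17]. Our invariant neighborhoods are variants of those in [13, 14, 16].

In computational geometry, midpoints of Gabriel edges [18] are known to be the index-one critical points of the distance function [19]. This fact suggested Theorem 1. The new step is to show that the rest of the dynamics carries a vanishing share of the total variation of $\Phi_\sigma$.

## 3 Theoretical Setup

### 3.1 The flow in signal-to-noise time

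Fix $K\ge2$ distinct means $\mu_k\in\mathbb R^d$, weights $\pi_k>0$ summing to one, and $p\in[1,\infty)$. The target is $\sum_k\pi_k\mathcal N(\mu_k,\sigma^2I_d)$ with $0<\sigma\le1$. Let $\mathcal K$ be the convex hull of the means. We write $\varphi$ for the standard Gaussian density in any dimension and $\mathsf F$ for the one-dimensional distribution function. Constants $c,C>0$ may depend on the fixed data but never on $\sigma$.

The Ornstein–Uhlenbeck marginal $p_t$ has components $\mathcal N(m_t\mu_k,s_t^2I_d)$, where $m_t=\exp(-\int_0^t\beta)$ and $s_t^2=1-(1-\sigma^2)m_t^2$. The probability flow ODE is $\dot X=-\beta_t(X+\nabla\log p_t(X))$. We use an infinite horizon, so the seed is exactly Gaussian.

During generation, $u=m_t/s_t$ increases from $0$ to $1/\sigma$. Put
$$q_u(y)=\sum_k\pi_k\varphi(y-u\mu_k),\qquad \gamma_k(y,u)=\frac{\pi_k\varphi(y-u\mu_k)}{q_u(y)}.$$
Let $\bar\mu$ and $\Sigma$ be the mean and covariance of the $\mu_k$ under the weights $\gamma_k$. Since $\dot m_t=-\beta_tm_t$ and $s_t\dot s_t=\beta_t(1-s_t^2)$, the substitution $X=s_tY$ turns the ODE into
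$$\partial_uY_u=\bar\mu(Y_u,u),\qquad Y_0(z)=z.\tag{1}$$
This equation involves neither $\sigma$ nor the schedule. We also use
$$x_u=Y_u/u,\qquad u\,\partial_ux_u=\bar\mu-x_u.\tag{2}$$
The original state is $X_u=s(u)Y_u$ with $s(u)=(1+(1-\sigma^2)u^2)^{-1/2}$, and $\Phi_\sigma=X_{1/\sigma}=x_{1/\sigma}$. On $[0,1/\sigma]$ the function $s(u)$ is nonincreasing, while $us(u)$ increases and lies between $u/\sqrt{1+u^2}$ and $1$.

### 3.2 Stability along a trajectory

Let $\lambda=\|\Sigma\|\le D^2/4$ and $\omega=\operatorname{tr}\Sigma-\lambda$. Along the trajectory of a seed $z$, define
$$N_u=\exp\int_0^uv\lambda\,dv,\qquad I_u=\frac{|z|^2}2+\int_0^uv\,\omega\,dv.$$

**Proposition 1.** *The map $Y_u$ is a diffeomorphism that pushes $\varphi$ to $q_u$. For $v\le u$, we have $Y_u-Y_v\in(u-v)\mathcal K$ and $\|\nabla Y_u(\nabla Y_v)^{-1}\|\le N_u/N_v$. The distance $|Y_u(z)-Y_u(z')|$ is nondecreasing in $u$, and*
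$$q_u(Y_u)\,N_u=(2\pi)^{-d/2}e^{-I_u}.\tag{3}$$

*Proof.* Differentiation gives $\partial_uq_u=-\operatorname{div}(q_u\bar\mu)$ and $\nabla_y\bar\mu=u\Sigma\succeq0$. Together with $\bar\mu\in\mathcal K$ and Grönwall's inequality, these give every claim except (3). For (3), combine $q_u(Y_u)\det\nabla Y_u=\varphi(z)$ with Liouville's formula $\det\nabla Y_u=\exp\int_0^uv\operatorname{tr}\Sigma\,dv$. ∎

Identity (3) says that a large amplification is always offset by a small density.

### 3.3 Geometry of the means

Let $\rho(x)=\min_k|x-\mu_k|$, and let $V_k=\{x:|x-\mu_k|=\rho(x)\}$ be the Voronoi cells. For a pair $e=\{i,j\}$, write
$$a_e=\tfrac12|\mu_i-\mu_j|,\qquad c_e=\tfrac12(\mu_i+\mu_j),\qquad a_0=\min_ea_e.$$

**Definition 1.** The pair $e$ is a *Gabriel edge* if $V_i\cap V_j$ has dimension $d-1$ and contains $c_e$. We denote the set of these edges by $\mathcal G$ and put $a_{\mathcal G}=\max_{e\in\mathcal G}a_e$.

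If no third mean lies on the sphere with diameter $[\mu_i,\mu_j]$, this is the usual condition that the sphere encloses no mean. The closest pair is always a Gabriel edge.

**Definition 2.** The pair $e$ is a *Delaunay pair* if $V_i\cap V_j\ne\emptyset$. In that case let $\rho_e=\min_{V_i\cap V_j}\rho$. For $r\in[0,\infty]$, set
$$\alpha(r)=\max\{a_e:\ e\text{ is a Delaunay pair and }\rho_e\le r\},\qquad\max\emptyset=0.$$

Thus $2\alpha(r)$ is the length of the longest edge in the alpha complex of radius $r$ [20]. It is positive exactly when $r\ge a_0$.

## 4 Approximation Theory for One-Step Distillation

### 4.1 Basins and walls

The basin of $\mu_k$ is $A_k=\{z:x_u(z)\to\mu_k\text{ as }u\to\infty\}$.

**Theorem 1.** *For arbitrary means and weights, the following hold.*

*(a) Each $A_k$ is open and has Gaussian measure $\pi_k$. For each $e=\{i,j\}\in\mathcal G$, there is a $C^1$ hypersurface $W_e$ with $A_i$ on one side and $A_j$ on the other. These walls are disjoint, and*
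$$0<P_e:=\int_{W_e}\varphi\,d\mathcal H^{d-1}<\infty.$$

*(b) Each $A_k$ has locally finite perimeter, and its perimeter measure is $\mathcal H^{d-1}$ restricted to $\bigcup_{e\in\mathcal G,\,e\ni k}W_e$. Hence two basins share reduced boundary of positive area if and only if their means form a Gabriel edge.*

*(c) We have $\sup_{0<\sigma\le1}\mathbb E\|\nabla\Phi_\sigma(Z)\|<\infty$, and*
$$\lim_{\sigma\to0}\mathbb E\|\nabla\Phi_\sigma(Z)\|=2\sum_{e\in\mathcal G}a_eP_e.$$

The proof is in Appendix A. By (2), a trajectory can linger only where $x_u\approx\bar\mu$. If the posterior there has at most two significant components, the trajectory is near a mean or a Gabriel midpoint, and it is captured for good. Otherwise $\omega$ is bounded below and $I_u$ grows, so (3) makes the trajectory negligible even after weighting by its amplification.

### 4.2 Main approximation theorem

By Theorem 1(a), $\Phi_\sigma$ converges in $L^p$ to $\Phi_0=\sum_k\mu_k\mathbf 1_{A_k}$. We therefore allow $\sigma=0$ in the next statement.

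**Theorem 2.** *For arbitrary means and weights,*
$$\lim_{\Lambda\to\infty}\ \sup_{0\le\sigma\le1}\ \left|\Lambda\,\mathcal E_p(\sigma,\Lambda)^p-\frac2{p+1}\sum_{e\in\mathcal G}P_e\big(a_e-\sigma\sqrt{2\log\Lambda}\big)_+^{p+1}\right|=0.$$

The proof is in Appendix B. At the scale $1/\Lambda$, the flow map looks like a jump of height $2(a_e-\sigma\sqrt{2\log\Lambda})_+$ across $W_e$. An asymptotically optimal student replaces each jump by a ramp. The lower bound is local, which gives the following consequence.

**Corollary 1.** *For each $\vartheta\in(0,1)$ there are $R,c,\Lambda_0>0$ with the following property. If $\Lambda_0\le\Lambda\le\exp(\vartheta a_{\mathcal G}^2/(2\sigma^2))$, then every $\Psi$ that is $\Lambda$-Lipschitz on the ball $B_R$ satisfies $\|\Psi(Z)-\Phi_\sigma(Z)\|_{L^p}\ge c\Lambda^{-1/p}$.*

**Remark 1.** Consider networks of depth $Q$, width $G$ and weights bounded by $B$, with a fixed number of ReQU layers and all other layers ReLU. By [1, Theorem 2], their Lipschitz constant on $B_R$ is at most $[C(1+B\max\{d,G\})(1+R)]^{C(Q+1)}$. Corollary 1 turns this budget into an approximation lower bound.

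**Remark 2.** The compositions of $n$ maps with budget $\Lambda$ are exactly the $\Lambda^n$-Lipschitz maps, as one sees by inserting dilations. So $\mathcal E_p(\sigma,\Lambda^n)$ is also the optimal error of an $n$-step student whose intermediate states are unconstrained.

## 5 Flow Approximation and Optimal Segmentation

### 5.1 The minimal number of segments

In segmentwise distillation, each student must follow the teacher between two prescribed times.

**Definition 3.** A grid $0=u_0<\dots<u_n=1/\sigma$ is *$(\Lambda,\varepsilon)$-admissible* if there are $\Lambda$-Lipschitz maps $\Psi_k$ with
$$\|\Psi_k(X_{u_{k-1}}(Z))-X_{u_k}(Z)\|_{L^p}\le\varepsilon,\qquad k=1,\dots,n.$$
Let $n^*(\sigma,\Lambda,\varepsilon)$ be the least $n$ for which such a grid exists.

For $0\le\varepsilon<1$, put $\ell=p\log(1/\varepsilon)\in(0,\infty]$ and define the *stability length*
$$\mathcal L(\sigma,\varepsilon)=\int_0^{1/\sigma}\alpha\big(\sqrt{2\ell}/u\big)^2\,u\,du.\tag{4}$$
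Since $\alpha$ vanishes below $a_0$ and otherwise lies in $[a_0,D/2]$, we have $\mathcal L\asymp\min\{\ell,\sigma^{-2}\}$.

We say that the means are in *general position* if, for every $x$, the means nearest to $x$ are affinely independent. This holds for almost every configuration.

**Theorem 3.** *Let the means be in general position, and fix $\Lambda_0>1$. Along any sequence of parameters with $\Lambda\ge\Lambda_0$ and $\mathcal L/\log\Lambda\to\infty$,*
$$n^*(\sigma,\Lambda,\varepsilon)=(1+o(1))\,\frac{\mathcal L(\sigma,\varepsilon)}{\log\Lambda}.$$
*The upper bound needs no assumption on the means. It is attained by students whose composition is also within $\varepsilon$ of $\Phi_\sigma$ in $L^p$.*

The proof is in Appendix C. The case $\varepsilon=0$ is the segmentation problem for the true Lipschitz constants of the teacher.

### 5.2 The sharp balancing rule

The grid in the proof equalizes the integral (4), after a modification of arbitrarily small relative cost. The certificate of [1], accumulated over $[0,u]$, is $D^2u^2/8+\log(1/s(u))$. Its leading term corresponds to replacing $\alpha$ by $D/2$. Balancing is therefore the right principle, but the profile should count only those Voronoi walls that samples still reach with probability about $\varepsilon^p$ or more.

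**Corollary 2.** *Fix $\Lambda>1$ and a sufficiently small $\varepsilon>0$. As $\sigma\to0$, the number $n^*$ stays bounded. The $n$-segment grid that equalizes the certificate is admissible only if $n\ge c\sigma^{-2}$, where $c$ may depend on $\Lambda$.*

*Proof.* The first claim follows from the upper bound in Theorem 3 and $\mathcal L\le C\ell$.

If $u_1\ge1$, the first segment map is $\Phi_{1/u_1}$ times a factor in $[1/2,1]$. Admissibility then gives $\mathcal E_p(1/u_1,2\Lambda)\le2\varepsilon$. As $u_1\to\infty$, the left side tends to $\mathcal E_p(0,2\Lambda)$, which is positive by Theorem 2 and monotonicity in the budget. So for small $\varepsilon$, $u_1$ is bounded, and so is the certificate of the first segment. The total certificate is at least $D^2/(8\sigma^2)$. ∎

## 6 Examples

**Means on a line.** The flow is monotone along the line. The Gabriel edges join consecutive means, and $P_{\{k,k+1\}}=\varphi(\mathsf F^{-1}(\pi_1+\dots+\pi_k))$. Theorem 2 is then fully explicit.

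**The hypercube.** For equal weights on $\{\pm a\}^d$, the basins are the orthants and $\sum_eP_e=d/\sqrt{2\pi}$. The threshold for $\log\Lambda$ is $a^2/(2\sigma^2)$. The leading exponent of the certificate is $d$ times larger.

**A triangle and its center.** Take the origin and the three cube roots of unity, as in [11]. The Gabriel graph is a star, so for every choice of weights the outer basins share no wall. The spokes have $a_e=\rho_e=1/2$. The outer pairs have $a_e=\sqrt3/2$ and $\rho_e=1$. For $\sigma^{-2}\ge8\ell$, this gives
$$\mathcal L=\tfrac34\ell+\tfrac14(4\ell-\ell)=\tfrac32\ell.$$
When $\sigma^2\ell\to0$, Remark 2 shows that unconstrained students need about $\ell/\log\Lambda$ steps. Following the teacher on a grid costs exactly a further factor $3/2$ in the limit.

## 7 Conclusion

For isotropic Gaussian mixtures, the Gabriel graph determines the leading error of Lipschitz-constrained distillation, and the alpha complex determines the optimal segmentation. The results are asymptotic for a fixed mixture, and the upper bounds concern Lipschitz maps rather than networks of a prescribed size. Above the last Gabriel threshold, Theorem 2 gives only $\mathcal E_p=o(\Lambda^{-1/p})$. The exact rate there, and the optimal grid for a fixed small number of segments, remain open.

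## Appendix A. Proof of Theorem 1

### A.1 Invariant neighborhoods

Call a pair $e=\{i,j\}$ *empty* if the open ball $B(c_e,a_e)$ contains no mean. For such a pair, write $a=a_e$ and $\nu=(\mu_j-\mu_i)/(2a)$. Use the coordinates
$$y=ux=uc_e+r\nu+w,\qquad w\perp\nu.$$
Let $b(w)$ be the minimum of $\langle w,c_e-\mu_l\rangle$ over the indices $l\notin e$ with $|\mu_l-c_e|=a$. If there are none, put $b\equiv\infty$. Near $c_e$, the set $V_i\cap V_j$ agrees with $c_e+\{b\ge0\}$. Hence $e\in\mathcal G$ exactly when $e$ is empty and the open cone $\mathcal C_e=\{w\perp\nu:b(w)>0\}$ is nonempty.

Put $\Gamma=\sum_{l\notin e}\gamma_l$. There is $\eta\in(0,a_0/2)$ such that, for every empty pair,
$$\operatorname{dist}(x,[\mu_i,\mu_j])\le\eta\quad\Longrightarrow\quad\Gamma\le Ce^{-cu^2}+Ce^{-ub(w)}.\tag{5}$$
Indeed, a mean outside the closed ball is strictly farther from each point of the segment than the nearer endpoint is. This gives the first term. For means on the sphere, including $\mu_i$ and $\mu_j$,
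$$\gamma_l/\pi_l\ \propto\ \exp\big(ur\langle\nu,\mu_l-c_e\rangle+u\langle w,\mu_l-c_e\rangle\big).\tag{6}$$
Since $|\langle\nu,\mu_l-c_e\rangle|\le a$, this gives the second term.

At time $u$, the *vertex trap* of $k$ is the set $|x-\mu_k|<\eta$. The *edge trap* of an empty pair $e$ is the set
$$\operatorname{dist}(x,[\mu_i,\mu_j])<\eta,\qquad ub(w)>g(u):=2\log u-\tfrac12\log\log u.$$
For large $u$, it can be nonempty only if $e\in\mathcal G$.

**Lemma 1.** *There is $u_*$ such that a trajectory lying in a trap at a time $u\ge u_*$ stays in it. In a vertex trap, $1-\gamma_k\le Ce^{-cu^2}$ and $x_u\to\mu_k$. In an edge trap, $\Gamma\le Cu^{-2}\sqrt{\log u}$, and for $v\ge u$,*
$$|w_v-w_u|\le1,\qquad b(w_v)\ge b(w_u)/2.$$

*Proof.* The bound on $\Gamma$ holds on the closure of the edge trap by (5). Let $f$ be the distance to the segment. By (2) and convexity,
$$u\,\partial_uf(x_u)\le f(\bar\mu)-f(x_u)\le D\Gamma-f(x_u).$$
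For large $u$ this is negative when $f=\eta$.

Also $|\partial_uw|\le D\Gamma$. So when $ub(w)=g(u)$, the one-sided derivatives of $ub(w_u)$ are at least $(g(u)-C\sqrt{\log u})/u>g'(u)$. The trajectory can therefore leave through neither part of the boundary.

Integration gives $|w_v-w_u|\le C\sqrt{\log u}/u$, while $b(w_u)\ge(\log u)/u$. This proves the last two bounds. For a vertex trap, argue with $f=|x-\mu_k|$ and note that $\partial_u(Y_u-u\mu_k)=O(e^{-cu^2})$. ∎

Thus $A_k$ is the open set of seeds that lie in the vertex trap of $k$ at some time $u\ge u_*$. Let $O_e$ be the corresponding open set for the edge trap of $e$.

### A.2 The cost of avoiding the traps

Let $U(z)\le\infty$ be the infimum of the times $u\ge u_*$ at which the trajectory lies in some trap.

**Lemma 2.** *If $u_*$ is large enough, then for every $k\ge1$ and all $u,z$,*
$$e^{-I_u/2}\le C_k\big(1+|z|+\min\{u,U\}\big)^{-k}.$$

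*Proof. Step 1.* Let $\gamma_{(3)}$ be the third largest posterior weight, or $0$ if $K=2$. Then
$$\gamma_{(3)}\le C\omega+Ce^{-cu^2}.\tag{7}$$
To see this, recall that $\omega$ is the minimum of $\sum_l\gamma_l\operatorname{dist}(\mu_l,L)^2$ over lines $L$. If the three heaviest means are not collinear, this is at least $c\gamma_{(3)}$. If they are collinear, write $\mu_l=t\mu_i+(1-t)\mu_j$ with $0<t<1$. Then
$$\gamma_{(3)}\le\gamma_i^t\gamma_j^{1-t}\le C\gamma_l\exp\big(-t(1-t)u^2|\mu_i-\mu_j|^2/2\big).$$

*Step 2.* There is $\delta>0$ such that, for large $u$, every point outside the traps satisfies
$$|x-\bar\mu|\ge\delta\qquad\text{or}\qquad u^2\omega\ge\delta\sqrt{\log u}.\tag{8}$$
Otherwise there are untrapped points with $u\to\infty$, $x-\bar\mu\to0$ and, by (7), $\gamma_{(3)}=o(u^{-2}\sqrt{\log u})$. Pass to a subsequence along which $x\to x_*$ and the weights converge. The limiting weights have barycenter $x_*$. They charge at most two means, each nearest to $x_*$.

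If they charge one mean, then $x_*$ is that mean, and the points eventually lie in its trap. If they charge two, then $x_*$ is their midpoint, both weights are $1/2$, and the pair is empty. By (6), $ur$ stays bounded, and so $e^{-ub(w)}\le C\gamma_{(3)}=o(e^{-g(u)})$. The points then eventually lie in the edge trap. Both cases are contradictions.

*Step 3.* Define
$$f_u(x)=-u^{-2}\log\sum_l\pi_le^{-u^2|x-\mu_l|^2/2}\ge0.$$
Its gradient is $x-\bar\mu$, and it is nonincreasing in $u$ by the power mean inequality. Hence
$$u\frac d{du}f_u(x_u)\le-|x_u-\bar\mu|^2.$$
At time $v_0=\max\{u_*,|z|\}$, the point $x_{v_0}$ is within distance $1$ of $\mathcal K$, so $f_{v_0}(x_{v_0})\le(D+1)^2/2$. The times $v\ge v_0$ at which the first alternative in (8) holds therefore have $dv/v$-measure at most $C$.

At all other times between $v_0$ and $U$, the second alternative holds. Integrating in $\log v$ gives
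$$I_u\ge\frac{|z|^2}2+c\Big(\log\frac{\min\{u,U\}}{v_0}-C\Big)_+^{3/2}.$$
Thus $e^{-I_u/2}$ decays faster than any power of $(1+|z|)(1+\min\{u,U\}/v_0)$. Since $v_0\le C(1+|z|)$, the lemma follows. ∎

### A.3 Concentration of the total variation

**Lemma 3.** *We have $\int N_ue^{|z|}\varphi\,dz\le C(1+u)$. For every $\epsilon>0$ there are compact sets $S_e\subset O_e$, $e\in\mathcal G$, whose union $S$ satisfies*
$$\limsup_{\sigma\to0}\int_{S^c}\|\nabla\Phi_\sigma\|\,e^{|z|}\varphi\,dz\le\epsilon.$$

*Proof.* For a Borel set $B$, let $T_B(u)=\int_BN_ue^{|z|}\varphi\,dz$. Changing variables, and using (3) and $|z|\le1+I_u/2$, gives
$$T_B'(u)\le C\int_{Y_u(B)}u\lambda\,e^{-I_u/2}\,dy.\tag{9}$$
We apply Lemma 2 with $k=d+2$ and let $u\to\infty$.

Seeds with $U\ge u$ satisfy $|y|\le|z|+Cu$. They contribute at most $C\int u(u+|y|)^{-k}dy=o(1)$. Vertex traps contribute at most $Cu^{d+1}e^{-cu^2}$.

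Every remaining seed lies in an edge trap at some time $v<\min\{u,U+1\}$. By Lemma 1, $|w_u|\le\eta v+1$, and so $e^{-I_u/2}\le C(1+|w|)^{-k}$. In that trap we also have $|r|\le Cu$, $w\in\mathcal C_e$, and
$$\lambda\le D^2\big(1-\max_l\gamma_l\big)\le C\big(e^{-2au|r|}+\Gamma\big).$$

The term $\Gamma$ contributes $o(1)$ to (9). Indeed, integration in $r$ leaves a factor $Cu^2\sup_r\Gamma$. By (5), this is $O(1/u)$ where $b(w)>3(\log u)/u$. The other values of $w$ lie in finitely many slabs of width $O((\log u)/u)$, where the factor is $O(\sqrt{\log u})$.

The other term has integrand $ue^{-2au|r|}(1+|w|)^{-k}$, whose integral is bounded uniformly in $u$. Hence $T'_{\mathbb R^d}$ is bounded, which is the first claim. The region $|r|>1$ contributes $o(1)$. We can choose compact sets $Q_e\subset\mathcal C_e$ so that the regions $w\notin Q_e$ contribute at most $\epsilon$ in total.

It remains to show that the seeds with $|r_u|\le1$ and $w_u\in Q_e$ lie in one compact set $S_e\subset O_e$ for all large $u$. Let $Q_e'\subset\mathcal C_e$ be a compact neighborhood of $Q_e$, and let $v_1$ be large. At times $v\ge v_1$, the box $\{|r|\le1,\ w\in Q_e'\}$ lies in the trap, and $\Gamma\le Ce^{-cv}$ on it.

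Follow such a trajectory from time $u$ back to time $v_1$. While it is in the box, $w$ moves by at most $Ce^{-cv_1}$ and so stays in the interior of $Q_e'$. At $r=\pm1$ we have $\pm\partial_vr>0$, so it cannot leave through these faces as time decreases. We may thus take $S_e$ to be the preimage of the box under $Y_{v_1}$.

Consequently $\limsup T'_{S^c}(u)\le\epsilon$, and so $\limsup T_{S^c}(u)/u\le\epsilon$. Finally, $\|\nabla\Phi_\sigma\|\le\sigma N_{1/\sigma}$. ∎

### A.4 A normal form near each wall

For $e=\{i,j\}\in\mathcal G$, define
$$H_u(r)=\pi_j\mathsf F(r-ua)-\pi_i\mathsf F(-r-ua),\qquad h_u=\partial_rH_u.$$
Then $H_u$ is an increasing bijection from $\mathbb R$ onto $(-\pi_i,\pi_j)$. Put $\zeta_u(z)=H_u(r_u(z))$ and $R_\sigma=\sigma H_{1/\sigma}^{-1}$. With $u=1/\sigma$, we have the exact identity
$$\Phi_\sigma=c_e+R_\sigma(\zeta_u)\,\nu+\sigma w_u.\tag{10}$$

**Lemma 4.** *As $u\to\infty$, $\zeta_u$ converges in $C^1_{\rm loc}(O_e)$ to a function $\zeta$ whose gradient never vanishes. On each compact subset of $O_e$ and for large $u$, the values of $\zeta_u$ lie in a fixed compact subinterval of $(-\pi_i,\pi_j)$, and both $\sup|w_u|$ and $\int\|\nabla w_u\|\,dz$ are bounded. Moreover, $\{\zeta<0\}\subset A_i$ and $\{\zeta>0\}\subset A_j$.*

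*Proof.* Fix a compact subset, on which the constants may now depend. It lies in the trap at a common time. By Lemma 1 and (5), $w_u$ is bounded and $\Gamma\le Ce^{-cu}$. Since $|\partial_ur|\le a+D\Gamma$, we get $|r_u|\le ua+C$, which bounds the range of $\zeta_u$.

Since $\omega\le D^2\Gamma$, the quantity $I_u$ is bounded. We also have $(1-\Gamma)q_u(y)=h_u(r)\varphi(w)$. So (3) gives
$$c\le h_u(r_u)N_u\le C.\tag{11}$$

Let $c_e+\bar r\nu$ be the posterior mean conditioned on the index lying in $e$, and put $\xi=\bar\mu-c_e-\bar r\nu$. Then $|\xi|\le D\Gamma$. The Jacobian of $\xi$ is $u$ times the difference of the full and conditioned covariances, so $\|\nabla_y\xi\|\le Cu\Gamma$. Direct differentiation gives $\partial_uH_u=-h_u\bar r$. Therefore
$$\partial_u\zeta_u=h_u(r_u)\langle\xi,\nu\rangle,\qquad\partial_uw_u=\xi-\langle\xi,\nu\rangle\nu.$$

Use $|\partial_rh_u|\le Cuh_u$, Proposition 1 and (11). Treating gradients as row vectors, we obtain for $v\le u$ and large $u$
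$$\big|\partial_u\nabla\zeta_u\,(\nabla Y_v)^{-1}\big|\le Cue^{-cu}/N_v.$$
Taking $v=0$ proves convergence in $C^1$. For large $v$, we have $\nabla\zeta_v(\nabla Y_v)^{-1}=h_v(r_v)\nu^\top$, which has norm at least $c/N_v$ by (11). Its total change after time $v$ is $o(1/N_v)$. Hence $\nabla\zeta\ne0$.

Similarly, $\|\partial_u\nabla w_u\|\le Cue^{-cu}N_u$. By Lemma 3, this is integrable in $(u,z)$ over the compact set. Finally, if $\zeta(z)>0$, then $\mathsf F(r_u-ua)$ is bounded below, so $r_u/u\to a$ and $x_u\to\mu_j$. The case $\zeta<0$ is symmetric. ∎

By the implicit function theorem, Lemma 4 implies that for $\chi\in C_c(O_e)$ and $t_u\to t$,
$$\int_{\{\zeta_u=t_u\}}\chi\,d\mathcal H^{d-1}\longrightarrow\int_{\{\zeta=t\}}\chi\,d\mathcal H^{d-1}.\tag{12}$$

### A.5 Completion of the proof

The law of $x_u(Z)$ is $\sum_k\pi_k\mathcal N(\mu_k,u^{-2}I_d)$. By Lemma 1, $A_k$ therefore has Gaussian measure $\pi_k$.

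Define $W_e=\{z\in O_e:\zeta(z)=0\}$. By Lemma 4, it is a $C^1$ hypersurface that separates $A_i$ from $A_j$ in $O_e$. Every neighborhood of a point of $W_e$ meets both basins, while $O_e$ meets no other basin. Hence the walls are disjoint.

To see that $W_e$ is nonempty, fix $w\in\mathcal C_e$. For large $u$, the segment $\{uc_e+r\nu+w:|r|\le ua\}$ lies in the edge trap and joins the two vertex traps. Its preimage is a curve in $O_e$ from $A_i$ to $A_j$, so it meets $W_e$. Thus $P_e>0$.

For fixed $t\ne0$ in $(-\pi_i,\pi_j)$, we have $R_\sigma(t)\to a\operatorname{sign}t$. Hence $R_\sigma'(t)\,dt\to2a\delta_0$ on compact subintervals containing $0$ in their interior. By (10), Lemma 4, the coarea formula and (12),
$$\int\chi\,\|\nabla\Phi_\sigma\|\,\varphi\,dz\longrightarrow2a_e\int_{W_e}\chi\varphi\,d\mathcal H^{d-1},\qquad\chi\in C_c(O_e).\tag{13}$$
Lemma 3 bounds $\mathbb E\|\nabla\Phi_\sigma\|$ uniformly in $\sigma$, so $P_e<\infty$. This proves (a).

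For the lower limit in (c), apply (13) to cutoffs with disjoint supports that exhaust the walls. For the upper limit, apply it to cutoffs equal to one on the sets $S_e$, and use Lemma 3.

For (b), take a bounded Lipschitz function $f$ with $f(\mu_l)=\mathbf 1_{l=k}$. Then $f\circ\Phi_\sigma\to\mathbf 1_{A_k}$ almost everywhere. By Lemma 3 and lower semicontinuity of the variation [21], $A_k$ has locally finite perimeter, and its Gaussian perimeter in the open set $S^c$ is at most $C\epsilon$. Its perimeter measure thus vanishes outside $\bigcup_eO_e$. Inside $O_e$, this measure is $\mathcal H^{d-1}|_{W_e}$ if $k\in e$, and zero otherwise. ∎

## Appendix B. Proof of Theorem 2

The case $\sigma=0$ follows from the others by continuity in $L^p$. Consider any sequence with $\Lambda\to\infty$. If $\sigma$ stays bounded below, both terms in the theorem eventually vanish, because $\operatorname{Lip}\Phi_\sigma\le e^{D^2/(8\sigma^2)}$. Passing to subsequences, we may assume
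$$\sigma\to0,\qquad\sigma\sqrt{2\log\Lambda}\to\varsigma\in[0,\infty].$$
Put $u=1/\sigma$ and $\kappa_e=(a_e-\varsigma)_+$. We must show that $\Lambda\mathcal E_p^p\to\frac2{p+1}\sum_eP_e\kappa_e^{p+1}$.

### B.1 The profile at scale $1/\Lambda$

For fixed $0<|\varrho|<a$, Gaussian tail asymptotics give
$$H_u(u\varrho)=\operatorname{sign}(\varrho)\exp\big(-(a-|\varrho|)^2u^2/2+o(u^2)\big).$$
For $|\varrho|\ge a$, the value has the sign of $\varrho$ and is bounded away from zero. Comparing these values with $t/\Lambda$ and using monotonicity, we get
$$R_\sigma(t/\Lambda)\to\kappa_e\operatorname{sign}t\qquad\text{for every }t\ne0.\tag{14}$$
For $|r|\le ua+C$, the Mills ratio bound gives $|H_u(r)|\le C'h_u(r)$. So on compact subintervals of $(-\pi_i,\pi_j)$,
$$R_\sigma'(t)\le C\sigma/|t|.\tag{15}$$

### B.2 Lower bound

Fix $\epsilon>0$. In each $W_e$, choose finitely many disjoint compact pieces that carry all but $\epsilon$ of $P_e$. Take them so small that each is part of a graph in some unit direction $\mathbf m$, with area element at most $1+\epsilon$ and with $\partial_{\mathbf m}\zeta>0$ nearby.

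Let $z$ lie in such a piece. By Lemma 4, the line $z+\mathbb R\mathbf m$ contains a zero $z'$ of $\zeta_u$, with $z'\to z$ uniformly. Near $z'$, the derivative $\partial_{\mathbf m}\zeta_u$ lies between two positive constants. By (10) and (14),
$$\langle\Phi_\sigma(z'+t\mathbf m/\Lambda)-c_e,\nu\rangle\to\kappa_e\operatorname{sign}t\qquad\text{in }L^p(-\kappa_e,\kappa_e).$$

If $\Psi$ is $\Lambda$-Lipschitz, then $\psi(t)=\langle\Psi(z'+t\mathbf m/\Lambda)-c_e,\nu\rangle$ is $1$-Lipschitz. For $0<t<\kappa_e$, convexity gives
$$|\psi(t)-\kappa_e|^p+|\psi(-t)+\kappa_e|^p\ge2(\kappa_e-t)^p.$$
The right side integrates to $2\kappa_e^{p+1}/(p+1)$.

The short segments attached to different pieces are eventually disjoint. Fubini's theorem and Fatou's lemma yield
$$\liminf\Lambda\mathcal E_p^p\ge\frac2{p+1}\sum_e\frac{P_e-\epsilon}{1+\epsilon}\,\kappa_e^{p+1}.$$
Let $\epsilon\to0$.

The Lipschitz bound was used only near the chosen pieces. Take a single piece for a longest Gabriel edge and a ball $B_R$ containing it in its interior. Under the hypothesis of Corollary 1 we have $\kappa_e\ge(1-\sqrt\vartheta)a_{\mathcal G}$, so the same argument proves that corollary.

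### B.3 Upper bound

Fix $\epsilon>0$ and take $S$ from Lemma 3. Cover $S$ by finitely many open balls $B_1,\dots,B_M$. Choose each $B_m$ with closure in some $O_e$, and so small that
$$g_m:=\sup_{B_m}|\nabla\zeta|\le(1+\epsilon)\inf_{B_m}|\nabla\zeta|.$$
Take a smooth partition of unity $\chi_0,\dots,\chi_M$ in which $\chi_m$ is compactly supported in $B_m$ for $m\ge1$, and $\chi_0$ vanishes near $S$. These choices do not depend on $\sigma$ or $\Lambda$.

*Away from the walls.* The map $\Phi_\sigma(z)-\sigma z$ takes values in $\mathcal K$. Let $\Psi_0$ be a symmetric mollification of $\Phi_\sigma$ at radius $C_0/\Lambda$. For $C_0$ large in terms of $d$ and $D$, we eventually have $\operatorname{Lip}\Psi_0\le\Lambda/2$ and $|\Psi_0-\Phi_\sigma|\le D$. Since $\varphi(z+h)\le e^{|z|}\varphi(z)$ for $|h|\le1$,
$$\Lambda\int\chi_0|\Psi_0-\Phi_\sigma|^p\varphi\le C_0D^{p-1}\int_{S^c}\|\nabla\Phi_\sigma\|e^{|z|}\varphi\le C\epsilon+o(1).$$

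*Near a wall.* Put $t_m=g_m(\kappa_e+\epsilon)$. Let $\widetilde R$ be continuous, equal to $R_\sigma$ outside $[-t_m/\Lambda,t_m/\Lambda]$, and affine on this interval. Let $\widetilde w$ be the mollification of $w_u$ at radius $1/\Lambda$. On $B_m$, set
$$\Psi_m=c_e+\widetilde R(\zeta_u)\,\nu+\sigma\widetilde w.$$
By (14), (15) and the boundedness of $w_u$,
$$\|\nabla\Psi_m\|\le\Big(\frac{\kappa_e}{\kappa_e+\epsilon}+o(1)\Big)\Lambda.$$
By Lemma 4, $\int\chi_m|\sigma\widetilde w-\sigma w_u|^p\varphi=O(\sigma/\Lambda)$. For the component along $\nu$, the coarea formula, (12) and (14) give
$$\Lambda\int\chi_m|\widetilde R-R_\sigma|^p(\zeta_u)\,\varphi\,dz\longrightarrow\frac{2t_m\kappa_e^p}{p+1}\int_{W_e}\frac{\chi_m\varphi}{|\nabla\zeta|}\,d\mathcal H^{d-1}.$$

*Gluing.* Let $\Psi=\sum_m\chi_m\Psi_m$. The differences $\Psi_m-\Phi_\sigma$ are bounded and $\sum_m\nabla\chi_m=0$. Hence $\|\nabla\Psi\|\le\sum_m\chi_m\|\nabla\Psi_m\|+O(1)$, which is eventually at most $\Lambda$. By convexity, $|\Psi-\Phi_\sigma|^p\le\sum_m\chi_m|\Psi_m-\Phi_\sigma|^p$. Therefore
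$$\limsup\Lambda\mathcal E_p^p\le\frac{2(1+\epsilon)}{p+1}\sum_eP_e(\kappa_e+\epsilon)\kappa_e^p+C\epsilon.$$
Let $\epsilon\to0$. ∎

## Appendix C. Proof of Theorem 3

We use the time $\tau=u^2/2$, which ends at $\bar\tau=1/(2\sigma^2)$. Then
$$\mathcal L=\int_0^{\bar\tau}\alpha\big(\sqrt{\ell/\tau}\big)^2d\tau,$$
and the Jacobian of a segment of (1) is bounded by $\exp\int\lambda\,d\tau$. By hypothesis, $\mathcal L\to\infty$ and $\log\Lambda=o(\mathcal L)$. Fix a small $\delta>0$. Constants may depend on $\delta$ and $\Lambda_0$, except in terms written $O(\delta)$.

### C.1 A local bound on the expansion rate

**Lemma 5.** *For every $\delta'>0$, we have $\lambda(ux,u)\le\alpha(\rho(x)+\delta')^2+o(1)$ as $u\to\infty$, uniformly in $x$.*

*Proof.* For $e=\{i,j\}$, the function
$$f_e(x)=\max\{|x-\mu_i|^2,|x-\mu_j|^2\}-\rho(x)^2$$
is a nonnegative maximum of finitely many affine functions. It vanishes exactly on $V_i\cap V_j$. Such a function attains its infimum, so $f_e\ge c$ everywhere if $e$ is not a Delaunay pair. For a Delaunay pair, $f_e\ge c$ on the compact set $\{\rho\le\rho_e-\delta'\}$.

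Where $f_e\ge c$, we have $\min\{\gamma_i,\gamma_j\}\le Ce^{-cu^2/2}$. The means with larger weights therefore form a set of diameter at most $2\alpha(\rho(x)+\delta')$. Popoviciu's variance inequality finishes the proof. ∎

### C.2 Upper bound

Put $\tau_*=\min\{\bar\tau,(1+\delta)^2\ell/a_0^2\}$. On $[0,\tau_*]$, define
$$\lambda_\delta(\tau)=\begin{cases}D^2/4,&\tau\le\delta\mathcal L,\\ \alpha\big((1+\delta)\sqrt{\ell/\tau}\big)^2,&\tau>\delta\mathcal L.\end{cases}$$
Cut $[0,\tau_*]$ into the fewest segments on which $\int\lambda_\delta\,d\tau\le(\log\Lambda)/(1+\delta)$. Rescaling $\tau$ shows that their number is at most $(1+O(\delta))\mathcal L/\log\Lambda+1$. Each has length $o(\mathcal L)$, because $\lambda_\delta\ge a_0^2$.

Call a state *good* at time $\tau$ if
$$\rho(x)\le\varrho_\tau:=(1+\delta/2)\sqrt{\ell/\tau}.$$
We claim that each segment map is $\Lambda$-Lipschitz on the good inputs. Since $s$ is nonincreasing, it suffices to check this in the variable $y$.

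For segments ending by time $\delta\mathcal L$, the claim follows from $\lambda\le D^2/4$. Every other segment $[u,v]$ has $v/u=1+o(1)$. Let $\delta'=\delta a_0/20$, and take two good inputs $x,x'$.

- Suppose $|x-x'|\ge\delta'$. By Proposition 1, their distance in $y$ grows by at most $(v-u)D$, which is a factor $1+o(1)$.
- Suppose $|x-x'|<\delta'$. Proposition 1 gives $\rho(x_{v'})\le\rho(x_u)+(1-u/v')D$ for $v'\ge u$. So throughout the segment, the image of the chord $[x,x']$ satisfies $\rho+\delta'\le(1+\delta)\sqrt{\ell/\tau}$. Lemma 5 gives $\lambda\le(1+\delta)\lambda_\delta$ along this image, and the chord is stretched by at most $\Lambda$.

If $\tau_*<\bar\tau$, a bounded number of further segments suffices. From time $\tau_*$ on, the good set is a union of disjoint balls about the means, of radius $\varrho_\tau\le\varrho_{\tau_*}<a_0$. As in Lemma 1, trajectories from these balls keep $1-\gamma_k\le Ce^{-cu^2}$ forever. So any later segment $[u,v]$ stretches distances within one ball by at most $1+o(1)$.

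Such a segment moves each good $x$ by at most $(1-u/v)(\varrho_\tau+o(1))$, where $\tau=u^2/2$. Also $us(u)\to1$. Between different balls, the stretch in the variable $X$ is therefore at most
$$1+\frac{(1-u/v)\,\varrho_\tau}{a_0-\varrho_\tau}+o(1).$$
This is below $\Lambda_0$ when either $1-u/v$ or $\varrho_\tau$ is below a small constant. Take boundedly many steps with a small fixed value of $v/u-1$, until $\varrho_\tau$ is that small or $\bar\tau$ is reached. Then take one last step to $\bar\tau$ if needed.

By Kirszbraun's theorem, each segment map extends from its good inputs to a $\Lambda$-Lipschitz map on $\mathbb R^d$. If $\varepsilon=0$, all inputs are good and we are done. Otherwise, compose each extension with the projection onto the ball of radius $2\sqrt\ell+\max_k|\mu_k|$.

Suppose that $|Z|\le2\sqrt\ell$ and that the exact trajectory is good at every grid time. Then all the students, and their composition, are exact. At each grid time the state is bad with probability at most $\mathbb P(|Z|>(1+\delta/2)\sqrt{2\ell})$, and there are at most $C\ell$ grid times. The exceptional event thus has probability at most $C\ell e^{-(1+\delta/2)\ell}$.

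On that event every error is at most $C(\sqrt\ell+|Z|)$. By Hölder's inequality, all the $p$th moments are eventually below $e^{-\ell}=\varepsilon^p$. Letting $\delta\to0$ proves the upper bound.

### C.3 Lower bound

If $\ell>\bar\tau\max_e\rho_e^2$, with the maximum over Delaunay pairs, lower $\ell$ to this value. This preserves $\mathcal L$ and can only decrease $n^*$. We may thus assume $\ell\asymp\mathcal L$.

For each Delaunay pair $e=\{i,j\}$, choose a point $x_e$ whose nearest means are exactly $\mu_i,\mu_j$, with $\rho(x_e)\le(1+\delta)\rho_e$. To find it, start at a minimizer in Definition 2. General position gives a direction that keeps $\mu_i$ and $\mu_j$ tied and makes the other nearest means strictly farther. Move slightly in that direction.

Call $e$ *visible* at time $\tau$ if $\tau\ge\delta\mathcal L$ and $(1+2\delta)\rho_e\le\sqrt{\ell/\tau}$.

**Lemma 6.** *Suppose that a segment of an admissible grid starts at $u_-$ and contains $[\tau',\tau'']$. Suppose that $e$ is visible at $\tau'$ and that $\tau''-\tau'=o(\mathcal L)$. Then, with $u'=\sqrt{2\tau'}$,*
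$$(1-\delta)a_e^2(\tau''-\tau')\le\log\Lambda+\log\frac{s(u_-)}{s(u')}+o(1).\tag{16}$$

*Proof.* Use the coordinates $r,w$ of Appendix A, which make sense for any pair. Put $\theta_0=\frac12\log(\pi_j/\pi_i)$ and $\theta=aur+\theta_0$. Fix $\theta_1>0$ with $\operatorname{sech}^2(2\theta_1)\ge1-\delta$. Take a closed ball $B$ about $x_e$, of radius at most $\frac a4\tanh(\theta_1/2)$, on which all other means are strictly farther than both $\mu_i$ and $\mu_j$. For $x\in B$, up to errors $O(e^{-c\tau})$,
$$\partial_ur=a\tanh\theta,\qquad\partial_uw=0,\qquad\partial_\tau\theta=a^2\tanh\theta+\frac{\theta-\theta_0}{2\tau}.\tag{17}$$

*Two test sets.* At time $u''=\sqrt{2\tau''}$, consider the two points $y$ with $w=u''(x_e-c_e)$ and $\theta=\pm\theta_1$. Their distance is $g=2\theta_1/(au'')$. Let $B_\pm$ be the balls of radius $e^{-\delta_1\mathcal L}$ about them. Each has probability at least
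$$c\exp\big(-d\delta_1\mathcal L-\tau''\rho(x_e)^2\big).$$
By visibility, this exceeds $e^{-(1-c)\ell}$ if the constant $\delta_1>0$ is small enough.

*Earlier times.* Follow two trajectories from $B_+$ and $B_-$ back to time $\tau'$. They stay in $B$, since $u''/u'\to1$. By (17), they keep $|\theta|\le2\theta_1$. The difference of their $r$-coordinates therefore contracts at rate at least $(1-\delta)a^2$ in $\tau$. All error terms, and the radii of the balls, are $O(e^{-c\mathcal L})$. So their distance in $y$ at time $\tau'$ is at most
$$(1+o(1))\,g\,e^{-(1-\delta)a^2(\tau''-\tau')}.$$
By Proposition 1, their distance as inputs of the segment is at most $s(u_-)$ times this quantity.

*Later times.* Follow a trajectory from $B_+$ forward. While it is in $B$, (17) keeps $\theta\ge\theta_1/2$. By (2), the coordinate $r/u$ then increases at a rate bounded below per unit of $\log u$, while $x$ moves at bounded speed. The trajectory therefore leaves $B$ with $r/u\ge c$.

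At that moment it lies in the polyhedron
$$\{x:\ |x-\mu_l|^2-|x-\mu_j|^2\ge c'\ \text{ for all }l\ne j\}$$
for a small constant $c'>0$. This set is invariant under (2), because on it $\bar\mu=\mu_j+o(1)$ lies in its interior. The constraint for $l=i$ reads $r/u\ge c'/(4a)$. Hence $r/u$ never falls below its value at time $\tau''$, which is $o(1)$.

The symmetric statement holds for $B_-$. Since $us(u)$ increases, the two outputs of the segment are at least $(1-o(1))s(u')g$ apart.

*Conclusion.* Suppose that (16) fails by a fixed margin along a subsequence. Then a $\Lambda$-Lipschitz student maps each such pair of inputs to points at most $(1-c)s(u')g$ apart. Its two errors sum to at least $c\,s(u')g/2\ge c''/\mathcal L$. So its error is at least $c''/(2\mathcal L)$ on the whole of one of the two sets. The $p$th moment of the error is then at least $c\mathcal L^{-p}e^{-(1-c)\ell}>e^{-\ell}$, contradicting admissibility. ∎

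Now take an admissible grid. For small $\delta$, the closest pair is visible at time $\delta\mathcal L$. There the second logarithm in (16) is $O(\log\mathcal L)$. The segment containing this time therefore ends before $2\delta\mathcal L$.

For each later segment, let $\tau'$ be its left endpoint, so that the second logarithm vanishes. If some pair is visible at $\tau'$, let $e$ be a longest one. Inequality (16) fails when $a_e^2(\tau''-\tau')=(\log\Lambda)/(1-2\delta)$, so the segment must end before that time. Since the integrand below is nonincreasing in $\tau$,
$$\int_{\text{segment}}\alpha\Big(\frac{\sqrt{\ell/\tau}}{1+2\delta}\Big)^2d\tau\le\frac{\log\Lambda}{1-2\delta}.$$
If no pair is visible at $\tau'$, this integral is zero. Summing over the segments and rescaling $\tau$ gives
$$\frac{n\log\Lambda}{1-2\delta}\ge\frac{\mathcal L}{(1+2\delta)^2}-\frac{\delta D^2\mathcal L}2.$$
Letting $\delta\to0$ completes the proof. ∎
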